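# Stochastic Ordering of Wishart Matrices: The Exact Threshold for MIMO Secrecy With Statistical CSI

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines when secret communication is possible over transmit-correlated Rayleigh multiple-input multiple-output (MIMO) channels if the transmitter knows only the channel statistics. An eavesdropper whose correlation matrix dominates that of the receiver does not necessarily prevent secrecy. Let both have $N$ antennas, let the transmitter have $r\le N$, and let $\boldsymbol\Theta=\Theta_h^{-1}\Theta_g$ be the ratio of the eavesdropper's correlation matrix to the receiver's. We prove that the secrecy capacity is zero if and only if $\det\boldsymbol\Theta\le\lambda_{\min}(\boldsymbol\Theta)^{N+1}$. When this inequality fails, binary signaling with a jamming stream achieves a positive rate. When it holds, the channel is stochastically degraded. The converse rests on a necessary and sufficient condition for two complex Wishart matrices to admit a coupling that is ordered in the positive semidefinite sense. The same condition gives the secrecy capacity of an open set of correlated channels. We also treat $N<r$, multicast networks, and unequal antenna numbers, where the threshold is located up to a constant factor.

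**Index Terms**—Wishart distribution, stochastic order, MIMO wiretap channel, statistical CSI, degraded channel, finite-alphabet inputs.

## I. Introduction

The first question about a wiretap channel is whether its secrecy capacity is positive. For fixed Gaussian MIMO channels $H$ and $G$, the capacity vanishes exactly when $H^{\mathrm H}H\preceq G^{\mathrm H}G$ [3]. Under fast fading with statistical channel state information (CSI), the transmitter must compare two distributions of matrices. The general formula of Csiszár and Körner [2] still applies, but it involves an optimization over all input distributions and all prefix channels.

Several partial answers are available. The work in [4] solved the case of uncorrelated Rayleigh fading in which one receiver has both at least as many antennas and at least as large a gain as the other. References [5], [6] used couplings and stochastic orders to obtain sufficient conditions for degradedness. More recently, [7] showed that Gaussian inputs are optimal whenever the legitimate channel is less noisy on average. Without such an ordering, artificial noise [9] and finite constellations [8] can both help. In multivariate statistics, monotonicity and dependence results are known for the eigenvalues of Wishart matrices [10]–[12].

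However, these results do not decide which pairs of correlated Rayleigh channels are ordered. The question is raised naturally by the precoding framework of Jin, Zheng, Chen and Xiao [1]. Their multicast objective is a difference of two values of one matrix-monotone function, evaluated at $P^{\mathrm H}\Theta_gP$ and $P^{\mathrm H}\Theta_hP$. With equal antenna numbers, it is therefore nonpositive for every precoder $P$ once $\Theta_g\succeq\Theta_h$. Yet in their broadcast scenario they observe that a second data stream can jam the eavesdropper. Does $\Theta_g\succeq\Theta_h$ rule out secrecy for every scheme? If it does not, how much stronger must the eavesdropper be? We have found no earlier answer to this question, nor to the underlying one about Wishart matrices.

### A. Contributions

This paper makes two contributions.

First, we characterize the stochastic order between two complex Wishart distributions with the same number of degrees of freedom, in every dimension. The order is strictly stronger than the order of their means. The proof uses a triangular system of differential equations in the eigenvalues to convert a change of covariance into a positive semidefinite velocity.

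Second, we apply this result to the secure cognitive radio model of [1]. For equal antenna numbers, zero secrecy capacity, the less noisy order and degradedness are all equivalent to one explicit eigenvalue condition. This decides the hypothesis of [7] for these channels, and it extends the capacity result of [4] to non-proportional correlation matrices. For unequal antenna numbers, we obtain the exact answer in two regimes and an answer up to a constant factor in the remaining one.

### B. Notations

$\mathbb H^r$ is the space of Hermitian $r\times r$ matrices, and $A\preceq B$ means that $B-A$ is positive semidefinite. As in [1], a function is *matrix nondecreasing* (MND) if it preserves this order. The identity matrix is $\mathbf I$, and $e_i$ is its $i$-th column. $Df(W)[Z]=\operatorname{tr}(\nabla f(W)Z)$ is a directional derivative. Mutual information $\mathcal I$ and entropy $\mathcal H$ are measured in nats. An empty product equals one.

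Section II develops the Wishart ordering, and Section III describes the channel model. Section IV derives the secrecy thresholds, Section V evaluates them numerically, and Section VI concludes. All proofs are in the appendices.

## II. Stochastic Ordering of Wishart Matrices

Let $X=\tilde X\Theta^{1/2}$, where $\Theta\in\mathbb H^r$ is positive definite and $\tilde X\in\mathbb C^{N\times r}$ has independent $\mathcal{CN}(0,1)$ entries. The distribution of $X^{\mathrm H}X$ is denoted by $\mathcal W(N,\Theta)$. We use its standard density, eigenvalue density and moments [16].

For two distributions on $\mathbb H^r$, write $\mathcal P_1\le_{\rm st}\mathcal P_2$ if there are random matrices $W_1\sim\mathcal P_1$ and $W_2\sim\mathcal P_2$ with $W_1\preceq W_2$ almost surely. By Strassen's theorem [13], this holds if and only if $\mathbb Ef(W_1)\le\mathbb Ef(W_2)$ for every bounded measurable MND function $f$. In particular, the order is transitive.

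Given positive definite $\Theta_h$ and $\Theta_g$, let $\theta_1\ge\dots\ge\theta_r>0$ be the eigenvalues of $\Theta_h^{-1}\Theta_g$. Fix an invertible matrix $P$ such that
$$
P^{\mathrm H}\Theta_hP=\mathbf I,\qquad P^{\mathrm H}\Theta_gP=\operatorname{diag}(\theta_1,\dots,\theta_r).\tag{1}
$$
Congruence by an invertible matrix preserves $\le_{\rm st}$, so only the $\theta_i$ matter.

**Theorem 1.** Let $m=\min(N,r-1)$. Then $\mathcal W(N,\Theta_h)\le_{\rm st}\mathcal W(N,\Theta_g)$ if and only if
$$
\theta_r\ge1\qquad\text{and}\qquad\theta_1\theta_2\cdots\theta_m\le\theta_r^{\,N}.\tag{2}
$$

*Proof:* See Appendix A.

For $N\ge r$, condition (2) is the single inequality
$$
\det(\Theta_h^{-1}\Theta_g)\le\lambda_{\min}(\Theta_h^{-1}\Theta_g)^{N+1}.
$$
For $N<r$, it says that $\Theta_g=c\,\Theta_h$ for some $c\ge1$.

### A. Motivation

The matrix $XX^{\mathrm H}=\tilde X\Theta\tilde X^{\mathrm H}$ increases with $\Theta$ for every $\tilde X$. Hence $\Theta_h\preceq\Theta_g$ orders the eigenvalues, as in [10], and also the rates of unjammed Gaussian inputs. A Gaussian channel, however, is determined by the other Gram matrix, $X^{\mathrm H}X$. Changing $\Theta$ moves the eigenvectors of that matrix, and such a motion need not be positive semidefinite. The difficulty is to compensate for it by using the growth of the eigenvalues.

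### B. Coupling Design

Assume $N\ge r\ge2$, and set
$$
n=r-1,\qquad k=N-r+1\ge1.
$$
Our first step is to construct $n$ scalar weights.

**Proposition 1.** There are smooth functions $\tau_l=\tau_l(\lambda_1,\dots,\lambda_l)$, $l=1,\dots,n$, on the set $0<\lambda_1<\dots<\lambda_n$ such that
$$
\frac{\partial\tau_l}{\partial\lambda_l}+\Big(1+\frac{k-1}{\lambda_l}\Big)\tau_l+2\sum_{i<l}\frac{\tau_l-\tau_i}{\lambda_l-\lambda_i}=k\tag{3}
$$
and
$$
0\le\tau_1\le\dots\le\tau_n\le k,\qquad\tau_l\le\lambda_l.\tag{4}
$$

*Proof:* See Appendix B.

For example, $\tau_1=1-e^{-\lambda_1}$ when $N=r$.

Let $C\in\mathbb H^n$ have eigenvalues $0<\lambda_1<\dots<\lambda_n$ and rank-one spectral projectors $E_1,\dots,E_n$. Put $\tau_0=0$, $\Delta_j=\tau_j-\tau_{j-1}$ and $\Pi_j=\sum_{l\ge j}E_l$. Define
$$
\begin{aligned}
F&=\sum_l\tau_lE_l=\sum_j\Delta_j\Pi_j,\\
\mathcal T(A)&=\sum_{j,l}\tau_{\min(j,l)}E_jAE_l=\sum_j\Delta_j\Pi_jA\Pi_j.
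\end{aligned}\tag{5}
$$
Then $\mathcal T(\mathbf I)=F$, and (4) gives $0\preceq F\preceq C$. Equation (3) is chosen to produce the following Stein-type integration by parts formula.

**Proposition 2.** Let $C\sim\mathcal W(N-1,\mathbf I_n)$ and $A\in\mathbb H^n$. For every bounded smooth function $\varphi$ on $\mathbb H^n$ with bounded gradient,
$$
\mathbb E\,D\varphi(C)[\mathcal T(A)]=\mathbb E\big[\varphi(C)\operatorname{tr}\big(A(2F-k\mathbf I)\big)\big].\tag{6}
$$

*Proof:* See Appendix B.

With (6), we can modify the velocity of a Wishart matrix without changing the evolution of its distribution. For the covariance path below, the modified velocity is a sum of positive semidefinite terms.

**Proposition 3.** For every $t\ge0$,
$$
\mathcal W(N,\mathbf I_r)\le_{\rm st}\mathcal W\big(N,\operatorname{diag}(e^{(k+1)t},e^t,\dots,e^t)\big).
$$

*Proof:* See Appendix B.

Every pair satisfying (2) with $N\ge r$ is reached by composing such steps with a scalar dilation.

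## III. System Model and Problem Formulation

We use the fading model of [1] with uncorrelated receive antennas. A transmitter with $r$ antennas sends $s\in\mathbb C^r$ to a secondary receiver (SR) in the presence of an eavesdropper (ED). They observe
$$
y=Hs+\xi,\qquad z=Gs+\xi',
$$
where $H=\tilde H\Theta_h^{1/2}\in\mathbb C^{N_R\times r}$ and $G=\tilde G\Theta_g^{1/2}\in\mathbb C^{N_E\times r}$. The entries of $\tilde H$, $\tilde G$, $\xi$ and $\xi'$ are independent $\mathcal{CN}(0,1)$ variables, drawn afresh at each channel use. The matrices $\Theta_h$ and $\Theta_g$ are positive definite and include path loss. Each receiver knows its own channel, while the transmitter knows only the distributions.

A code of length $T$ may use a stochastic encoder. It must satisfy the average power and interference constraints
$$
\frac1T\sum_{t=1}^T\mathbb E\big[s_t^{\mathrm H}\Theta_{f_p}s_t\big]\le\gamma_p,\qquad p=0,\dots,K,\tag{7}
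$$
where $\Theta_{f_0}=\mathbf I$, $\Theta_{f_p}\succeq0$ and $\gamma_p>0$. The secrecy capacity $C_s$ is the supremum of rates achievable with vanishing error probability and with leakage $\mathcal I(M;z^T|G^T)=o(T)$ for the uniform message $M$.

We use the direct part of the wiretap coding theorem [2], [15]. For any auxiliary variable $u$ and input $s$ meeting the constraints strictly, every nonnegative rate below
$$
R(u,s)=\mathcal I(u;y|H)-\mathcal I(u;z|G)\tag{8}
$$
is achievable. If $R(u,s)>0$ for any input of finite power, then $C_s>0$ for all positive budgets $\gamma_p$. Indeed, the transmitter can use that input for a small fraction of the time and otherwise remain silent.

The ED is *less noisy* if $R(u,s)\le0$ for all $(u,s)$. The SR is *degraded* with respect to the ED if $(H,y)$ can be simulated from $(G,z)$ without knowledge of $s$. Our problem is to decide these properties, and whether $C_s=0$, from $\Theta_h$, $\Theta_g$ and the antenna numbers.

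## IV. Secrecy Thresholds by Stochastic Ordering

### A. Equal Numbers of Antennas

We place a binary symbol in the direction where the ED is relatively weakest, and artificial noise [9] in the directions where it is strongest. For $0\le m\le r-1$, $L>0$ and $q\ge0$, let
$$
s=P\Big(\sqrt L\,u\,e_r+\sqrt q\sum_{i=1}^ma_ie_i\Big).\tag{9}
$$
Here $u$ is uniform on $\{\pm1\}$, the $a_i$ are independent $\mathcal{CN}(0,1)$ variables, and $P$ is given by (1).

Let $\mathcal E(L,q;N,\theta)$ be the equivocation of $u$ at a receiver with $N$ antennas whose correlation matrix after precoding is $\operatorname{diag}(\theta)$. Then
$$
R(u,s)=\mathcal E(L,q;N_E,\theta)-\mathcal E(L,q;N_R,\mathbf 1).\tag{10}
$$
The next result is a high-SNR calculation of the kind used in diversity analysis [14].

**Proposition 4.** As $L\to\infty$, the quantity $L^N\mathcal E(L,q;N,\theta)$ increases to
$$
\frac{c_N}{\theta_r^N}\sum_{j=0}^{\min(m,N)}\frac{N!}{(N-j)!}\,q^j\,\sigma_j(\theta_1,\dots,\theta_m),\tag{11}
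$$
where $\sigma_j$ is the $j$-th elementary symmetric polynomial and $c_N\in(0,\infty)$ depends only on $N$.

*Proof:* See Appendix B.

Thus a large gain in a jammed direction hurts the ED. The resulting achievable region is exactly the complement of the region in Theorem 1.

**Theorem 2.** Let $N_R=N_E=N$. The following statements are equivalent:

1. $C_s=0$.
2. The ED is less noisy.
3. The SR is degraded with respect to the ED.
4. Condition (2) holds with $m=\min(N,r-1)$.

If (2) fails, an input of the form (9) has $R(u,s)>0$. The jamming symbols may also be drawn from a finite alphabet.

*Proof:* See Appendix A.

### B. Unequal Numbers of Antennas

**Theorem 3.** Let $d=N_E-N_R$. If $d<0$, then $C_s>0$. If $d\ge1$, define
$$
m=\min(N_E,r-1),\qquad\kappa=\theta_r^{-N_R}\prod_{i=d+1}^m\theta_i.
$$
There is a finite constant $c$, depending only on $(N_R,N_E,r)$, with the following properties.

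1. If $\theta_r\ge1$ and $\kappa\le1$, then $\mathcal W(N_R,\Theta_h)\le_{\rm st}\mathcal W(N_E,\Theta_g)$, the SR is degraded, and $C_s=0$.
2. If $\theta_r<1$ or $\kappa>c$, then $C_s>0$.

In particular, when $d\ge1$ and $d\ge r-1$, we have $C_s=0$ if and only if $\Theta_g\succeq\Theta_h$.

*Proof:* See Appendix A.

Each extra antenna at the ED therefore removes one of the largest eigenvalues from the criterion. For two transmit antennas, as in the examples of [1], Theorems 2 and 3 settle every pair $(N_R,N_E)$ exactly.

### C. Discussions

Exchanging the two receivers turns our converse into a capacity result. The step from degradedness to Gaussian optimality is the standard one [3], [4], [7]. What is new is the set of channels to which it applies.

**Proposition 5.** Suppose $\mathcal W(N_E,\Theta_g)\le_{\rm st}\mathcal W(N_R,\Theta_h)$. Then
$$
C_s=\max_Q\ \mathbb E\ln\det(\mathbf I+HQH^{\mathrm H})-\mathbb E\ln\det(\mathbf I+GQG^{\mathrm H}),\tag{12}
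$$
where $Q\succeq0$ and $\operatorname{tr}(\Theta_{f_p}Q)\le\gamma_p$ for all $p$. The objective is concave in $Q$.

*Proof:* See Appendix B.

For $N_R=N_E=N\ge r$, the hypothesis is
$$
\det(\Theta_g^{-1}\Theta_h)\le\lambda_{\min}(\Theta_g^{-1}\Theta_h)^{N+1}.
$$
In this region, the Gaussian precoding problem that [1] treats as a difference-of-convex program is a convex problem for one SR and one ED.

The thresholds also apply to the secure multicast scenario of [1]. The argument is additive secret sharing, a simple form of the idea in [17].

**Proposition 6.** Suppose a common message is sent to finitely many SRs and must be hidden from each of finitely many non-colluding EDs. The secrecy capacity is positive if and only if it is positive for every SR–ED pair.

*Proof:* See Appendix B.

Finally, the binary symbol in (9) cannot in general be replaced by a Gaussian one.

**Proposition 7.** Let $N_R=N_E=N>r$ and $\theta_r\ge N/(N-r)$. If $s=u+a$ with independent $u\sim\mathcal{CN}(0,Q_1)$ and $a\sim\mathcal{CN}(0,Q_2)$, then $R(u,s)\le0$.

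*Proof:* See Appendix B.

This hypothesis does not involve $\theta_1$. For $r\ge2$ and large $\theta_1$, Gaussian signaling with Gaussian artificial noise thus gives no secrecy, while binary signaling does. An advantage of finite constellations for a scalar channel was reported in [8].

## V. Numerical Results

The following values come from the closed-form conditions above. Let $r=2$ and $[R_0(\rho)]_{ij}=\rho^{|i-j|}$. We take one SR–ED pair from Example 4 of [1] and add a relative gain $g$:
$$
\Theta_h=R_0(0.9),\qquad\Theta_g=g\,R_0(0.3).
$$
Then $\theta_1=7g$ and $\theta_2=13g/19$. The ED's correlation matrix dominates once $g\ge19/13$, that is, from 1.65 dB.

### A. Example 1: Equal Numbers of Antennas

Condition (2) becomes $7g\le(13g/19)^N$ together with $g\ge19/13$. Table I lists the resulting thresholds.

**Table I.** Thresholds on the ED's relative gain.

| $N$ | $C_s=0$ if and only if | Proposition 7 excludes Gaussian signaling for | Proposition 5 gives $C_s$ for |
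|---|---|---|---|
| 1 | never | not applicable | not applicable |
| 2 | $g\ge11.75$ dB | not applicable | $g\le-18.55$ dB |
| 3 | $g\ge6.70$ dB | $g\ge6.42$ dB | $g\le-13.50$ dB |
| 4 | $g\ge5.01$ dB | $g\ge4.66$ dB | $g\le-11.82$ dB |

With two antennas at every node, secrecy survives for 10.1 dB beyond the point where the ED becomes stronger on average in every direction.

### B. Example 2: One Extra Antenna at the ED

If $N_E=N_R+1$, Theorem 3 gives $C_s=0$ exactly for $g\ge19/13$. A single extra antenna removes the whole margin found in Example 1.

## VI. Conclusion

We have characterized the stochastic order of complex Wishart matrices with equal degrees of freedom. For correlated Rayleigh channels with equal antenna numbers, this order separates degraded channels from channels with positive secrecy capacity, and there is nothing in between.

Three matters remain open. When $1\le N_E-N_R\le r-2$, Theorem 3 leaves a constant-factor gap. Receive correlation is not covered. Finally, our achievability arguments establish positivity only: the rates may be very small, and we have not determined $C_s$ when neither receiver is degraded.

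## Appendix A: Proofs of Theorems 1–3

*Proof of Theorem 1:* By (1), assume $\Theta_h=\mathbf I$ and $\Theta_g=\operatorname{diag}(\theta)$. Suppose that (2) holds. If $r=1$ or $N<r$, all $\theta_i$ equal one number that is at least one, and scaling gives the coupling.

Now let $N\ge r\ge2$, and put
$$
t_i=\frac1k\ln\frac{\theta_i}{\theta_r}\quad(1\le i<r),\qquad t_0=\ln\theta_r-\sum_{i=1}^{r-1}t_i.
$$
We have $t_i\ge0$ for $1\le i<r$. Since $k=N-r+1$, the inequality $t_0\ge0$ is equivalent to $\theta_1\cdots\theta_{r-1}\le\theta_r^N$. Moreover,
$$
\operatorname{diag}(\theta)=e^{t_0}\prod_{i=1}^{r-1}\exp\big(t_i(\mathbf I+k\,e_ie_i^{\mathrm H})\big).
$$
All factors are diagonal. By Proposition 3 and invariance under congruence, multiplying a diagonal covariance by any one of them increases the Wishart distribution in the order $\le_{\rm st}$. Transitivity proves sufficiency.

For necessity, the next proof shows that any ordered coupling forces $R(u,s)\le0$ for all inputs, whereas failure of (2) produces an input with $R(u,s)>0$. Neither step uses the necessity part of Theorem 1. ∎

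*Proof of Theorem 2:* We first show, for arbitrary antenna numbers, that an ordered coupling of the Gram matrices implies degradedness. Draw $H$ and $G$ from their conditional distributions given those Gram matrices, so that $H^{\mathrm H}H\preceq G^{\mathrm H}G$ almost surely. Let $V=HG^\dagger$, where $\dagger$ denotes the pseudoinverse. Since $\|Hx\|\le\|Gx\|$ for all $x$, we have $VG=H$ and $\|V\|\le1$.

The ED can draw $H$ from its conditional distribution given $G$ and form
$$
Vz+(\mathbf I-VV^{\mathrm H})^{1/2}\xi'',
$$
where $\xi''$ is independent standard Gaussian noise. Together with $H$, this vector has the same distribution as $(H,y)$ for every $s$. Hence the SR is degraded, and data processing gives $R(u,s)\le0$. The ED can also run the SR's decoder, so Fano's inequality gives $C_s=0$. With the sufficiency part of Theorem 1, this proves that statement 4 implies statement 3, which implies statements 1 and 2.

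Suppose next that (2) fails, and use (9) with $m=\min(N,r-1)$. The sum in (11) is a polynomial in $q$ with constant term one and leading coefficient $\theta_1\cdots\theta_mN!/(N-m)!$.

- If $\theta_r<1$, take $q=0$.
- Otherwise $\theta_1\cdots\theta_m>\theta_r^N$, and we take $q$ large.

In both cases, (11) is strictly larger for the ED than for the SR. By (10), $R(u,s)>0$ for large $L$. Thus statements 1 and 2 fail.

Finally, fix such $L$ and $q$, and replace the $a_i$ by finite-alphabet variables converging to them in distribution. For each channel realization and each $u$, the output densities converge pointwise, hence in $L^1$. The equivocation of the binary variable $u$ therefore converges. It is bounded by $\ln2$, so its average over the fading converges as well. The strict inequality persists for a sufficiently fine alphabet. ∎

*Proof of Theorem 3:* If $d<0$, take $q=0$ in (9). By Proposition 4, the ED's equivocation is of order $L^{-N_E}$ and the SR's is of the smaller order $L^{-N_R}$. Hence (10) is positive for large $L$. In the rest of the proof, $d\ge1$ and the normalization (1) is in force.

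*1) The coupling.* Let $d'=\min(d,r-1)$ and
$$
\Theta'=\operatorname{diag}(\theta_1/\theta_r,\dots,\theta_{d'}/\theta_r,1,\dots,1).
$$
An $N_E\times r$ Gaussian matrix with correlation $\Theta'$ can be written as $X=X_0+X_1$. Here $X_0$ has independent standard entries, and $X_1$ is independent of $X_0$ and has at most $d'$ nonzero columns. Choose an $N_R\times N_E$ matrix $U$ with orthonormal rows, depending measurably on $X_1$ only, such that $UX_1=0$. Then $UX$ has independent standard entries and $(UX)^{\mathrm H}UX\preceq X^{\mathrm H}X$. Therefore
$$
\mathcal W(N_R,\mathbf I)\le_{\rm st}\mathcal W(N_E,\Theta').
$$

The eigenvalues of $\Theta'^{-1}\Theta_g$ are $\theta_{d'+1},\dots,\theta_r$ and $d'$ further copies of $\theta_r$. Assume $\theta_r\ge1$ and $\kappa\le1$. There are three cases.

- If $d\ge r-1$, these eigenvalues all equal $\theta_r$.
- If $d<r-1$ and $m=r-1$, the product of the $m$ largest is $\kappa\theta_r^{N_E}\le\theta_r^{N_E}$.
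- If $m=N_E<r-1$, then $\kappa=\prod_{i=d+1}^{N_E}(\theta_i/\theta_r)\le1$ forces them all to equal $\theta_r$.

In each case, Theorem 1 gives $\mathcal W(N_E,\Theta')\le_{\rm st}\mathcal W(N_E,\Theta_g)$. Transitivity and the first part of the previous proof establish assertion 1.

*2) The case $\theta_r<1$.* Let $u$ be uniform on $\{0,1\}$. If $u=1$, send $Pe_r/\sqrt2$ with probability $\varepsilon\le1/2$. In all other cases send zero.

At either receiver, let $\ell$ be the likelihood ratio of its observation under the nonzero input to that under the zero input. Let $\mathbb E_0$ denote expectation under the zero input. The information about $u$ is $\mathbb E_0J(\varepsilon(\ell-1))$, where
$$
J(x)=\tfrac12(1+x)\ln(1+x)-(1+\tfrac x2)\ln(1+\tfrac x2).
$$
We have $J(0)=J'(0)=0$ and $J''(x)=1/[2(1+x)(2+x)]$. Thus $0\le J(x)\le x^2/3$ for $x\ge-1/2$, and $J(x)\sim x^2/8$ as $x\to0$.

For a standard complex Gaussian vector $g_r$ of the receiver's dimension, $\mathbb E_0\ell^2$ equals $\mathbb Ee^{\theta_r\|g_r\|^2}<\infty$ at the ED and $\mathbb Ee^{\|g_r\|^2}=\infty$ at the SR. The ED's information is therefore $O(\varepsilon^2)$. By Fatou's lemma, the SR's information divided by $\varepsilon^2$ tends to infinity. Hence $R(u,s)>0$ for small $\varepsilon$.

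*3) The case $\theta_r\ge1$ with large $\kappa$.* If $d\ge r-1$, then $\kappa\le1$ and there is nothing to prove. Otherwise $d<m$. Use (9) with this $m$, $q=1$ and $L=\theta_{d+1}/\theta_r$. Proposition 4 bounds the SR's equivocation by $c'L^{-N_R}$, where $c'$ depends only on the antenna numbers.

For the ED, replace $\theta_1,\dots,\theta_d$ by $\theta_{d+1}$. This reduces the interference and so can only reduce the equivocation. Since $L\theta_r=\theta_{d+1}\ge1$, the resulting interference-plus-noise covariance $\Omega$ in (17) below satisfies
$$
\frac{\Omega}{L\theta_r}\preceq\Big(1+\sum_{i\le m}\|g_i\|^2\Big)\mathbf I,\qquad
\det\Omega\ge\theta_{d+1}^{\,d}\Big(\prod_{i=d+1}^m\theta_i\Big)\det\Gamma.
$$
Here $\Gamma$ is the Gram matrix of $g_1,\dots,g_m$, which is almost surely nonsingular because $m\le N_E$. Substitution in (17) bounds the ED's equivocation from below by
$$
c''\,\theta_{d+1}^{\,d-N_E}\prod_{i=d+1}^m\theta_i=c''\kappa L^{-N_R},
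$$
where $c''>0$ depends only on the antenna numbers. Assertion 2 follows with $c=\max(1,c'/c'')$. ∎

## Appendix B: Proofs of Propositions 1–7

*Proof of Proposition 1:* Set $\lambda_0=\tau_0=0$. We argue by induction on $l$, and add $\partial\tau_l/\partial\lambda_l\ge0$ to the claims. For $x>\lambda_{l-1}$, define
$$
\begin{aligned}
\alpha(x)&=1+\frac{k-1}{x}+2\sum_{i=1}^{l-1}\frac1{x-\lambda_i},\\
\beta(x)&=k-\Big(1+\frac{k-1}{x}\Big)\tau_{l-1}-2\sum_{i=1}^{l-2}\frac{\tau_{l-1}-\tau_i}{x-\lambda_i},\\
\mu(x)&=e^xx^{k-1}\prod_{i=1}^{l-1}(x-\lambda_i)^2,\qquad
\delta(x)=\frac1{\mu(x)}\int_{\lambda_{l-1}}^x\beta(t)\mu(t)\,dt.
\end{aligned}
$$
Since $\mu'=\alpha\mu$, we have $\delta'+\alpha\delta=\beta$. This is exactly (3) for $\tau_l=\tau_{l-1}+\delta(\lambda_l)$, and the formula is smooth in $(\lambda_1,\dots,\lambda_l)$.

For $l=1$, we have $\beta=k$. For $l\ge2$, the induction hypothesis shows that $\beta$ is nondecreasing, and (3) at index $l-1$ gives
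$$
\beta(\lambda_{l-1})=\partial\tau_{l-1}/\partial\lambda_{l-1}\ge0.
$$
Hence $\beta\ge0$ and $\delta\ge0$, so $\tau_l\ge\tau_{l-1}$.

The function $\alpha$ is positive and nonincreasing, so $\beta/\alpha$ is nondecreasing. Consequently,
$$
\delta(x)=\frac1{\mu(x)}\int_{\lambda_{l-1}}^x\frac{\beta}{\alpha}\,\mu'\,dt\le\frac{\beta(x)}{\alpha(x)}.
$$
This gives $\delta'\ge0$. Every term on the left of (3) is now nonnegative, so $\tau_l\le k$.

Finally, write $\tau(x)=\tau_{l-1}+\delta(x)$. By (3), $\tau'+(k-1)\tau/x\le k$, so $x^{k-1}\tau(x)-x^k$ is nonincreasing. Because $\mu$ is increasing, $0\le\delta(x)\le(x-\lambda_{l-1})\beta(x)$. The limit of $x^{k-1}\tau(x)-x^k$ as $x\downarrow\lambda_{l-1}$ is therefore nonpositive, by the induction hypothesis. Thus $\tau_l\le\lambda_l$. ∎

*Proof of Proposition 2:* The density of $C$ is $p(C)\propto(\det C)^{k-1}e^{-\operatorname{tr}C}$. The vector field $\Xi(C)=\mathcal T(A)$ is smooth on the open set of positive definite matrices with simple spectrum, which has probability one. By (4) and (5), $\|\Xi\|\le k\|A\|$.

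Let $\nu_l$ be unit eigenvectors of $C$, and write $A_l=\nu_l^{\mathrm H}A\nu_l$ and $t_{jl}=\tau_{\min(j,l)}$. The divergence of $\Xi$ is the trace of its derivative. It can be computed after extending that derivative complex-linearly to $\mathbb C^{n\times n}$:
$$
\operatorname{div}\Xi=\sum_{j,l}\nu_j^{\mathrm H}\,D\Xi[\nu_j\nu_l^{\mathrm H}]\,\nu_l.
$$

In the direction $\nu_l\nu_l^{\mathrm H}$, only $\lambda_l$ changes. The contribution is $A_l\,\partial\tau_l/\partial\lambda_l$.

In the direction $Z=\nu_j\nu_l^{\mathrm H}$ with $j\ne l$, first-order perturbation theory gives
$$
DE_j[Z]=-DE_l[Z]=\frac{Z}{\lambda_j-\lambda_l},
$$
while the eigenvalues and the other projectors are unchanged. The contribution is
$$
\frac{(t_{jl}-t_{ll})A_l+(t_{jj}-t_{jl})A_j}{\lambda_j-\lambda_l}.
$$

Summing, and using $t_{jl}=t_{ll}$ for $j>l$, we obtain
$$
\operatorname{div}\Xi=\sum_lA_l\Big[\frac{\partial\tau_l}{\partial\lambda_l}+2\sum_{j<l}\frac{\tau_l-\tau_j}{\lambda_l-\lambda_j}\Big].
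$$
Also, $D(\ln p)[\Xi]=\sum_lA_l\tau_l\big((k-1)/\lambda_l-1\big)$. Equation (3) now yields
$$
\operatorname{div}(p\,\Xi)=p\sum_lA_l(k-2\tau_l)=-p\operatorname{tr}\big(A(2F-k\mathbf I)\big).\tag{13}
$$

It remains to exclude boundary terms. Let $\eta$ be a smooth function with values in $[0,1]$ that vanishes on $[0,1]$ and equals one on $[2,\infty)$. With $\lambda_0=0$, set
$$
\chi_\varepsilon(C)=\big(1-\eta(\varepsilon\operatorname{tr}C)\big)\prod_{l=1}^n\eta\Big(\frac{\lambda_l-\lambda_{l-1}}{\varepsilon}\Big).
$$
This cutoff is compactly supported in the open set above. Integrating (13) against $\varphi\chi_\varepsilon$ gives (6) with the weight $\chi_\varepsilon$, up to the error term $\mathbb E\,\varphi\,D\chi_\varepsilon[\Xi]$. Since $D\lambda_l[\Xi]=\tau_lA_l$, the factors of $\chi_\varepsilon$ contribute to this error as follows.

- The trace factor contributes $O(\varepsilon)$.
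- The factor $l=1$ contributes $O(\Pr\{\lambda_1\le2\varepsilon\})=o(1)$, because $\tau_1\le\lambda_1$.
- Each factor $l\ge2$ contributes $O(\varepsilon^{-1}\Pr\{\lambda_l-\lambda_{l-1}\le2\varepsilon\})=O(\varepsilon^2)$, because the eigenvalue density contains the factor $(\lambda_l-\lambda_{l-1})^2$.

Letting $\varepsilon\to0$ and using dominated convergence proves (6). ∎

*Proof of Proposition 3:* It suffices to test bounded smooth MND functions $f$ with bounded gradient. Indeed, convolution with a Gaussian density on $\mathbb H^r$ turns any bounded measurable MND function into one of these. The convolutions converge almost everywhere as the variance tends to zero, and both Wishart distributions have densities.

Let $W\sim\mathcal W(N,\mathbf I_r)$ and
$$
\Lambda_t=\exp\big(\tfrac t2(\mathbf I+k\,e_1e_1^{\mathrm H})\big),\qquad\Phi(t)=\mathbb Ef(\Lambda_tW\Lambda_t).
$$
We have $\Lambda_{t+t'}=\Lambda_t\Lambda_{t'}$, and $f(\Lambda_t\,\cdot\,\Lambda_t)$ is again an admissible test function. It is therefore enough to prove $\Phi'(0)\ge0$.

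A hat will denote the embedding of an $n$-dimensional vector or matrix in the last $n$ coordinates. The first step of the Bartlett decomposition is
$$
W=vv^{\mathrm H}+\hat C,\qquad v=\begin{pmatrix}\rho\\w\end{pmatrix},
$$
where $\rho=\sqrt{W_{11}}$, $w\sim\mathcal{CN}(0,\mathbf I_n)$ and $C\sim\mathcal W(N-1,\mathbf I_n)$ are independent. It follows by projecting the last $n$ columns of the Gaussian matrix onto its first column and onto the orthogonal complement.

Under $\Lambda_t$, the velocity of $v$ at $t=0$ is $\frac{k+1}2v-\frac k2\hat w$, and that of $C$ is $C$. Thus $\Phi'(0)=\mathbb E\operatorname{tr}(\nabla f(W)Z_1)$, where
$$
Z_1=(k+1)vv^{\mathrm H}-\frac k2\big(\hat wv^{\mathrm H}+v\hat w^{\mathrm H}\big)+\hat C.
$$

Put $B=F-\frac k2\mathbf I$, which is a bounded function of $C$. Gaussian integration by parts in $w$ along the field $Bw$, with $(\rho,C)$ fixed, gives
$$
\mathbb E\operatorname{tr}\Big(\nabla f(W)\big(\widehat{Bw}\,v^{\mathrm H}+v\,\widehat{Bw}^{\mathrm H}\big)\Big)
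=2\,\mathbb E\big[f(W)(w^{\mathrm H}Bw-\operatorname{tr}B)\big].\tag{14}
$$
Next fix $(\rho,w)$ and apply Proposition 2 with $A=ww^{\mathrm H}-\mathbf I$. Since $\mathcal T(\mathbf I)=F$,
$$
\mathbb E\operatorname{tr}\Big(\nabla f(W)\big(\widehat{\mathcal T(ww^{\mathrm H})}-\hat F\big)\Big)
=2\,\mathbb E\big[f(W)(w^{\mathrm H}Bw-\operatorname{tr}B)\big].\tag{15}
$$
The right sides of (14) and (15) coincide. We may therefore add the left side of (15) to $\Phi'(0)$ and subtract that of (14). This gives $\Phi'(0)=\mathbb E\operatorname{tr}(\nabla f(W)Z_2)$ with
$$
Z_2=(k+1)vv^{\mathrm H}-\widehat{Fw}\,v^{\mathrm H}-v\,\widehat{Fw}^{\mathrm H}+\widehat{\mathcal T(ww^{\mathrm H})}+\hat C-\hat F.
$$

Write $w_j=\Pi_jw$. By (5) and $\sum_j\Delta_j=\tau_n$,
$$
Z_2=(k+1-\tau_n)\,vv^{\mathrm H}+\sum_{j=1}^n\Delta_j(v-\hat w_j)(v-\hat w_j)^{\mathrm H}+(\hat C-\hat F).\tag{16}
$$
Every term in (16) is positive semidefinite by (4). Since $f$ is MND, $\nabla f(W)\succeq0$, and hence $\Phi'(0)\ge0$. ∎

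*Proof of Proposition 4:* After precoding, the channel columns are distributed as $\sqrt{\theta_i}\,g_i$, with independent $g_i\sim\mathcal{CN}(0,\mathbf I_N)$. The interference-plus-noise covariance is
$$
\Omega=\mathbf I+q\sum_{i\le m}\theta_ig_ig_i^{\mathrm H}.
$$
Whitening reduces the observation to $xu+\xi$, where $x=\sqrt{L\theta_r}\,\Omega^{-1/2}g_r$.

For a fixed vector $x$, let $\psi(\|x\|^2)=\mathcal H(u\,|\,xu+\xi)$. The function $\psi$ is positive and nonincreasing, and it decays exponentially by the Bhattacharyya bound. Given $\Omega$, the vector $x$ has distribution $\mathcal{CN}(0,L\theta_r\Omega^{-1})$. Therefore
$$
\mathcal E=\frac1{(\pi L\theta_r)^N}\,\mathbb E\Big[\det\Omega\int_{\mathbb C^N}\psi(\|x\|^2)\,e^{-x^{\mathrm H}\Omega x/(L\theta_r)}\,dx\Big].\tag{17}
$$
By monotone convergence, $L^N\mathcal E$ increases to $c_N\theta_r^{-N}\,\mathbb E\det\Omega$, where $c_N=\pi^{-N}\int\psi(\|x\|^2)\,dx$.

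Expansion in principal minors gives
$$
\det\Omega=\sum_{S\subseteq\{1,\dots,m\}}q^{|S|}\Big(\prod_{i\in S}\theta_i\Big)\det\Gamma_S,
$$
where $\Gamma_S$ is the Gram matrix of $\{g_i\}_{i\in S}$. Its expected determinant is $N!/(N-|S|)!$ for $|S|\le N$ and zero otherwise. This proves (11). ∎

*Proof of Proposition 5:* Achievability follows from (8) with $u=s\sim\mathcal{CN}(0,Q)$, and continuity in $Q$.

For the converse, couple the channels so that $S=(H^{\mathrm H}H-G^{\mathrm H}G)^{1/2}$ exists. Revealing both matrices to both receivers does not change the leakage and can only help the SR. Given these matrices, $y$ is statistically equivalent to $(z,b)$, where $b=Ss+\xi''$, because the two channels have the same Gram matrix. Fano's inequality and the secrecy constraint give, for a code of rate $R$,
$$
\begin{aligned}
TR&\le\mathcal I(M;b^T|z^T,H^T,G^T)+o(T)\\
&\le\sum_{t=1}^T\big[h(b_t|z_t,H_t,G_t)-h(\xi'')\big]+o(T),
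\end{aligned}
$$
where $h$ denotes differential entropy.

Let $Q_t=\mathbb Es_ts_t^{\mathrm H}$. For each channel realization, the linear estimation bound shows that $h(b_t|z_t)-h(\xi'')$ is at most
$$
\min_V\ \ln\det\big(\mathbf I+VV^{\mathrm H}+(S-VG)Q_t(S-VG)^{\mathrm H}\big)
=\ln\frac{\det(\mathbf I+HQ_tH^{\mathrm H})}{\det(\mathbf I+GQ_tG^{\mathrm H})}.
$$
The equality is the Schur complement formula. The left side is a minimum of concave functions of $Q_t$, so the objective in (12) is concave. Jensen's inequality and (7) complete the proof. ∎

*Proof of Proposition 6:* Necessity is immediate. For sufficiency, write the message as the modulo-two sum of independent uniform bit strings $M_j$, one for each ED $j$. Reserve one time slot for each pair $(i,j)$. In that slot, send $M_j$ with a positive-rate wiretap code for SR $i$ and ED $j$, using independent encoder randomness.

Each SR recovers all the strings and hence the message. If ED $j$ is given all strings except $M_j$, its information about the message equals its information about $M_j$ from the slots $(i,j)$. These observations are conditionally independent given $M_j$, so the leakage is at most the sum of the individual leakages, which is $o(T)$. The number of slots is fixed, so the overall rate is positive. ∎

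*Proof of Proposition 7:* For a receiver with Gram matrix $W$, differentiation of the log determinant gives the information about $u$ as
$$
\int_0^1\mathbb E\operatorname{tr}\big(Q_1(W^{-1}+Q_2+tQ_1)^{-1}\big)\,dt.
$$
Fix $Q\succeq0$. The map $W\mapsto(W^{-1}+Q)^{-1}$ is matrix concave, because
$$
x^{\mathrm H}(W^{-1}+Q)^{-1}x=\min_b\ (x-Q^{1/2}b)^{\mathrm H}W(x-Q^{1/2}b)+\|b\|^2.
$$
As a function of $W^{-1}$, the same expression is matrix convex. The Gram matrices of the SR and the ED satisfy $\mathbb EW_h=N\Theta_h$ and $\mathbb EW_g^{-1}=\Theta_g^{-1}/(N-r)$. Jensen's inequality and the assumption $(N-r)\Theta_g\succeq N\Theta_h$ now give
$$
\mathbb E(W_h^{-1}+Q)^{-1}\preceq\Big(\frac{\Theta_h^{-1}}N+Q\Big)^{-1}
\preceq\Big(\frac{\Theta_g^{-1}}{N-r}+Q\Big)^{-1}\preceq\mathbb E(W_g^{-1}+Q)^{-1}.
$$
Taking $Q=Q_2+tQ_1$ and integrating proves the claim. ∎
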